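# Exact mean-square error of kernel estimators of a feedback-controlled intensity and the impossibility of sharp adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the shape of a high intensity from one realization of a counting process on a fixed interval. The intensity may respond to past arrivals by an unknown rule. Its normalized paths lie in a Sobolev ball of integer order, and their integral is asymptotically nonrandom. For the mean-square error integrated outside two vanishing end strips, we find the exact minimax constant and kernel estimators that approach it. We then prove that no estimator attains this constant for two distinct, sufficiently close radii of the ball, in contrast to the Poisson case. To second order in the change of radius, an estimator that is efficient for one radius does no better at the other than a kernel estimator with its bandwidth left unchanged.

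## 1. Introduction and problem statement

Arrivals of customers, equipment failures and many other streams of events are commonly described by a non-homogeneous Poisson process [1]. For its normalized intensity, Kitaeva, Kolupaev, Stepanova and Zhukovskiy [2] studied the estimator

$$S_N(t)=\frac1{Nh_N}\sum_{i=1}^N K\Big(\frac{t-t_i}{h_N}\Big),\qquad S_0=0,\tag{1}$$

where $t_1,\dots,t_N$ are the arrival times. Their motivation is the sale of a perishable product whose price is adjusted so as to sell out the stock [3]. An intensity controlled in this way depends on earlier arrivals, whereas the theorems of [2] treat it as nonrandom. We ask whether an estimator can still be tuned optimally from the data when such feedback is present.

Without feedback it can. Pinsker [4] found the exact minimax integrated error over a Sobolev ball; see [5] for Poisson processes. One estimator attains this bound for all radii at once. This holds for signals in white noise [6, 7] and for densities [8], to which the Poisson case reduces by conditioning on $N$. The classical obstruction to adaptation [9] concerns the error at a point.

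Kernel methods have also been applied to the nonrandom factor of a stochastic intensity [10], to Cox processes [11] and to semimartingale intensities [12]. Bull [13] obtained detection rates for signals that depend on past noise. These papers do not determine the minimax constant under feedback or the possibility of attaining it adaptively.

We find the constant in Theorems 1 and 2. The main result, Theorem 3, answers the question in the negative. Several ideas come from communication and control. Saving power by subtracting the receiver's current estimate is due to Schalkwijk and Kailath [14]. Worst-case inputs that depend causally on white noise appear in [15], integrals of the logarithm of a spectrum in [16], and different noise representations of one Gaussian process in [17].

Fix an integer $\nu\ge1$ and put $\delta_n=1/\log n$, $n\ge3$. For a *radius* $L>0$, let $\Sigma_n(L)$ be the set of nonnegative $\lambda\in W_2^\nu[0,1]$ such that

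$$\int_0^1(\lambda^{(\nu)})^2dt\le L,\qquad |\Lambda-1|\le\delta_n,\quad\text{where }\Lambda=\int_0^1\lambda\,dt .$$

This set is convex, compact in $C[0,1]$, and bounded uniformly in $n$.

An *admissible model* consists of a filtered probability space, an adapted process $\lambda$ with paths in $\Sigma_n(L)$, and a counting process $N(t)$ for which $M(t)=N(t)-n\int_0^t\lambda$ is a martingale. Only the arrival times are observed, and $N=N(1)$. The target is the realized shape $S=\lambda/\Lambda$. The risk of an estimator $\hat S$, which may depend on $n$, is

$$\mathcal R_n(\hat S,L)=\sup E\int_{I_n}(\hat S-S)^2dt,\qquad I_n=[\delta_n,1-\delta_n],$$

where the supremum is over all admissible models. As in [2], we let $n\to\infty$.

## 2. The exact asymptotics of the mean-square error

Denote

$$\hat f(\omega)=\int f(t)e^{-i\omega t}dt,\qquad \langle f\rangle=\frac1{2\pi}\int f(\omega)\,d\omega,\qquad f_h=h^{-1}f(\cdot/h).$$

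Norms without an index are $L^2$ norms. Inside $\langle\cdot\rangle$, functions of the complex variable $s$ are evaluated at $s=i\omega$, as limits from the right. The Hardy space $H^2$ of the right half-plane consists of the transforms of $L^2$ functions vanishing on $(-\infty,0)$; see [18].

For a real, even, integrable function $w$ with compact support, put

$$\mathcal Cw(s)=\frac1{2\pi}\int\frac{w(\omega)}{s-i\omega}\,d\omega .$$

This function is odd, real for real $s$, and analytic off $i\operatorname{supp}w$, including at infinity. On the imaginary axis, $2\operatorname{Re}\mathcal Cw=w$.

The constant is determined by the extremal problem

$$\kappa=\inf\big\{\|\alpha\|^2:\ \alpha\text{ real},\ \alpha=0\text{ on }[0,\infty),\ |(i\omega)^\nu+\hat\alpha(\omega)|\ge1\text{ a.e.}\big\}.\tag{2}$$

Put $\mu=\kappa/(2\nu)$, $\rho=(2\nu+1)\mu$, and

$$h_n=\Big(\frac{\mu}{Ln}\Big)^{\frac1{2\nu+1}},\qquad \psi_n(L)=\frac{\rho}{nh_n}=\big((2\nu+1)L\big)^{\frac1{2\nu+1}}\Big(\frac\rho n\Big)^{\frac{2\nu}{2\nu+1}}.\tag{3}$$

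**Lemma 1 (the extremal problem).** There is a real monic polynomial $q$ of degree $\nu$ such that, with $w=\log^+|q(i\omega)|^{-2}$ and $a=\exp\mathcal Cw$, we have $s^\nu a(s)-q(s)=O(1/s)$ at infinity. For any such $q$, the infimum in (2) is attained at $\hat\alpha=q\bar a-s^\nu$, the function $B=q/a-s^\nu$ belongs to $H^2$, and

$$\rho=\big\langle(1-|q|^2)_+\big\rangle,\qquad \mu=\big\langle|q|^2(1-|q|^2)_++|B|^2\big\rangle.\tag{4}$$

**Proof.** Consider the polynomials $q=s^\nu+\sum_{j=1}^\nu q_js^{\nu-j}$ with $|q_j|\le R^j$, where $R\ge1$. Their zeros satisfy $|z_j|\le2R$, and $w\le2\sum_j\log^+|i\omega-z_j|^{-1}$. Thus $w$ vanishes outside $[-3R,3R]$, satisfies $\langle w\rangle\le2\nu/\pi$, and is bounded in $L^2$. In particular, it depends continuously on $q$ in $L^1$.

On $|s|=4R$ we have $|a-1|\le C/R$. By Cauchy's inequality, the coefficient of $s^{-j}$ in $a$ has modulus at most $C4^jR^{j-1}\le R^j$ for $1\le j\le\nu$ and large $R$. Brouwer's theorem gives a fixed point of the map taking $q$ to the polynomial part of $s^\nu a$.

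At a fixed point, $B=O(1/s)$. Since $|a|\ge1$ in the right half-plane, $B\in H^2$. The conjugate of $\hat\alpha=q\bar a-s^\nu$ is the boundary value of $q(-s)a(s)-(-s)^\nu$. This function is $O(1/s)$ because $a(s)=1/a(-s)$. It lies in the Smirnov class because $a$ is outer. Since $|qa|=\max(1,|q|)$ on the axis, its boundary values are square integrable, so it lies in $H^2$. Hence $\alpha$ is feasible in (2).

Let $\rho',\mu'$ be the right-hand sides in (4). The functions $\hat\alpha$ and $B$ are orthogonal, and $|\hat\alpha-B|=(1-|q|^2)_+$. Therefore $\|\alpha\|^2=\rho'-\mu'$.

Now take any feasible $\alpha_1$ and any $z>0$. Put $A(\omega)=z^{-\nu}\hat\alpha_1(z\omega)$ and $p=|a|^{-1}\le1$. Then $|A-B|\ge(z^{-\nu}-p|q|)_+$, and so

$$|q|^2(1-p^2)+|A-B|^2\ge z^{-2\nu}(1-p^2).$$

Indeed, if $p|q|\le z^{-\nu}$, the difference is at least $(|q|-pz^{-\nu})^2$; otherwise $|q|>z^{-\nu}$. Integrating and using the orthogonality of $A$ and $B$, we get

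$$\|\alpha_1\|^2\ge z\rho'-z^{2\nu+1}\mu' .$$

Taking $z=1$ gives $\kappa=\rho'-\mu'$. The right-hand side is therefore maximal at $z=1$, whence $\rho'=(2\nu+1)\mu'$. This proves (4). ∎

Without the condition on the support of $\alpha$, the minimum in (2) is $\langle(1-|\omega|^\nu)_+^2\rangle$. Then $\rho$ becomes $\rho^0=\nu/(\pi(\nu+1))$, and (3) becomes Pinsker's bound. That minimum requires $\hat\alpha=0$ for $|\omega|>1$, which is impossible for the conjugate of a nonzero $H^2$ function. Hence $\rho>\rho^0$.

**Theorem 1 (the error of the kernel estimator).** For every $\varepsilon>0$ there is $K\in C_c^\infty(\mathbb R)$ with $\int K=1$ such that estimator (1), with the bandwidths (3), satisfies

$$\mathcal R_n\big(S_N,(1+\Delta)L\big)\le(1+\varepsilon)\Big(1+\frac\Delta{2\nu+1}\Big)\psi_n(L)\tag{5}$$

for all large $n$ and all $|\Delta|\le1/2$.

**Proof.** Take the minimizer $\alpha$ and define

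$$\hat F_*=\frac1{s^\nu+\hat\alpha},\qquad \hat K_*=\hat\alpha\hat F_*=1-s^\nu\hat F_* .$$

Then $|\hat F_*|\le1$, $K_*\in L^2$, and $F_*^{(j)}\in L^2$ for $j<\nu$.

Let $F=F_*\varphi(\cdot/R)$, where $\varphi\in C_c^\infty$ is even, $\varphi(0)=1$ and $\hat\varphi\ge0$. Then $|\hat F|\le1$. Define $K$ by $\hat K=1-s^\nu\hat F$. As $R\to\infty$, we have $F\to F_*$ and, by Leibniz's rule, $K\to K_*$ in $L^2$. Thus $\|K-F*\alpha\|\to0$. Convolving $K$ with a narrow smooth kernel whose moments of orders $1,\dots,\nu-1$ vanish changes $K$ little in $L^2$ and $\hat F$ little uniformly. For any $\eta>0$ we thus obtain compactly supported $K$ and $F$, with $K$ smooth, such that

$$\hat K=1-s^\nu\hat F,\qquad|\hat F|\le1+\eta,\qquad\|K-F*\alpha\|\le\eta .$$

Put $\lambda_h=n^{-1}K_h*dN$, $u=\lambda^{(\nu)}1_{[0,1]}$ and $\xi_f=n^{-1}f_h*dM$. The martingale isometry gives $E\|\xi_f\|^2=\|f\|^2E\Lambda/(nh)$. For $h\asymp h_n$ and large $n$, on $I_n$ we have

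$$\lambda_h-\lambda=\xi_K-h^\nu F_h*u=F_h*(\xi_\alpha-h^\nu u)+\xi_{K-F*\alpha}.$$

The variable $u(t)$ is measurable at time $t$, while $\xi_\alpha(t)$ involves only later increments of $M$. They are therefore orthogonal. For $h=h_n$ this gives

$$E\|\xi_\alpha-h^\nu u\|^2\le\frac{(1+\delta_n)\kappa+(1+\Delta)\mu}{nh_n}.$$

For small $\eta$, the error $\lambda_{h_n}-\lambda$ thus obeys the bound (5) with $\varepsilon/2$ in place of $\varepsilon$.

It remains to replace $n$ by $N$. The event $|N/n-1|>2\delta_n$ has probability smaller than any power of $n$. Its contribution is negligible because $|S_N|\le CN$. Outside it, $h_N/h_n=1+O(\delta_n)$.

The function $h\,\partial_h\lambda_h$ is a kernel estimator with kernel $-(tK(t))'$, whose moments of orders $0,\dots,\nu-1$ vanish. Its mean squared norm on $I_n$ is therefore $O(\psi_n)$, uniformly for $h\in[h_n/2,2h_n]$. Integration in $h$ shows that $\lambda_{h_N}-\lambda_{h_n}$ contributes $O(\delta_n^2\psi_n)$. Finally,

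$$S_N-S=\frac nN(\lambda_{h_N}-\lambda)-\frac{M(1)}N\,S,$$

and the last term contributes $O(1/n)$. ∎

Letting $\varepsilon$ decrease slowly with $n$ replaces $1+\varepsilon$ in (5) by $1+o(1)$. We call an estimator *efficient for* $L$ if $\limsup\mathcal R_n(\hat S,L)/\psi_n(L)\le1$.

We build the lower bounds from independent blocks. A *block* of length $\ell$ consists of a centred Gaussian process $\theta$ on $[0,\ell]$ and a kernel $b$. The process has $C^\nu$ paths and covariance operator $\Gamma$. The kernel is smooth on $0\le r\le t\le\ell$, with $b(t,r)=O((t-r)^{2\nu})$. Both vanish for $t$ near $0$ and $\ell$. Put

$$g(t)=\theta(t)+\int_0^tb(t,r)\,dW(r).\tag{6}$$

In the *Gaussian version* of the block, $W$ is a Wiener process independent of $\theta$, and $dZ=g\,dt+dW$. The covariance operator of $dZ$ is $(I+b)(I+b)^*+\Gamma$.

In the *counting version* at level $m$, the process $\theta$ is drawn at time zero. A counting process $X$ has intensity $m+\sqrt m\,[g]$, where $[g]$ is $g$ truncated at $\pm\sqrt m/2$, and

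$$Z(t)=\frac{X(t)-mt}{\sqrt m},\qquad W(t)=Z(t)-\int_0^t[g]\,dr .$$

Given $\theta$ and $X$, equation (6) is a Volterra equation with a Lipschitz nonlinearity. It defines a bounded nonanticipating intensity, so the model exists by a change of measure [19].

Call a quantity *negligible* if it is $O(m^{-j})$ for every $j$.

**Lemma 2 (one block).** Fix a block and let $m\to\infty$.

(a) The variable $\|g\|_{C^\nu}+\|Z\|_\infty$ has bounded moments and exceeds $\log m$ with negligible probability. For $j\le\nu$ and nonrandom $f$, the mean of $\int f\,dZ$ is negligible, and the mean square of $g^{(j)}(t)+\int f\,dZ$ tends to its Gaussian value. Both statements are uniform in $t$ and over uniformly bounded $f$.

(b) If the Gaussian versions of two blocks give the same law of $Z$, the squared Hellinger distance between their laws of $X$ is $O(m^{-1}\log^{12}m)$.

(c) If $b=0$, then $E\|E(g\mid X)-\Gamma(I+\Gamma)^{-1}dZ\|^2\to0$.

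**Proof.** Integration by parts in (6) gives

$$\|g\|_{C^\nu}+\|Z\|_\infty\le C(\|\theta\|_{C^\nu}+\|W\|_\infty).$$

The martingale $W$ has jumps $m^{-1/2}$ and predictable variation $\int(1+[g]/\sqrt m)\,dt$, and it is uncorrelated with $\theta$. Fernique's theorem and the exponential martingale inequality give the moment and tail bounds. Truncation therefore has a negligible effect, and (a) follows from the isometry.

For a bounded path $Z$ starting at zero, let $g^{\theta,Z}$ solve the linear equation $g(t)=\theta(t)+\int_0^t b(t,r)(dZ-g\,dr)$. Integrals against $dZ$ are defined by parts. Then $\|g^{\theta,Z}\|_{C^1}\le C(\|\theta\|_{C^1}+\|Z\|_\infty)$. With $\pi$ the law of $\theta$, put

$$Q=\int g^{\theta,Z}dZ-\frac12\int(g^{\theta,Z})^2dt,\qquad\Phi(Z)=\int e^Q\,d\pi .$$

By Girsanov's theorem, $\Phi$ is the density of $Z$ in the Gaussian version with respect to Wiener measure. It is continuous under bounded a.e. convergence of paths together with convergence of $Z(\ell)$. Wiener measure has full support. Hence the two blocks in (b) have the same $\Phi$ on all continuous paths, and then also on the paths of the counting version.

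Let $A=\{\|\theta\|_{C^1}\le\log^2m\}$, and suppose $\|Z\|_\infty\le\log m$. For $\theta\in A$ and large $m$ there is no truncation. The log-density of $X$ given $\theta$, relative to a Poisson process of rate $m$, is

$$\int\log\Big(1+\frac g{\sqrt m}\Big)dX-\sqrt m\int g\,dt=Q+O(m^{-1/2}\log^6m).\tag{7}$$

The remainder consists of $-\frac12m^{-1/2}\int g^2dZ$ and the cubic Taylor remainder. Moreover,

$$-C(\|\theta\|_{C^1}+\|Z\|_\infty)^2\le Q\le C\|Z\|_\infty(\|\theta\|_{C^1}+\|Z\|_\infty).$$

Thus $\Phi\ge e^{-C\log^2m}$, whereas $\int_{A^c}(1+\|\theta\|)e^Qd\pi\le e^{-c\log^4m}$. After removal of a negligible mass, the density of $X$ is therefore

$$\Phi(Z)\,1\{\|Z\|_\infty\le\log m\}\,\big(1+O(m^{-1/2}\log^6m)\big).$$

This proves (b).

If $b=0$, the measure $e^Qd\pi/\Phi$ is Gaussian with mean $\Gamma(I+\Gamma)^{-1}dZ$. By (7) and the bounds following it, $E(\theta\mid X,A)$ differs from this mean by $o(1)$, uniformly on $\|Z\|_\infty\le\log m$. The excluded events have negligible probability and all moments are bounded, so (c) follows. ∎

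Next we join the blocks and introduce feedback by a change of time. For a real $\beta\in C_c^\infty(0,\infty)$, define in the Gaussian version

$$\mathcal E=\frac1\ell E\int_0^\ell\big(g^{(\nu)}+\beta*dZ\big)^2dt .$$

Choose $h$ so that $nh^{2\nu+1}$ is constant, and put $m=nh$. Take independent copies $(g_j,X_j)$ of the counting version for $0\le j\le2/(\ell h)$. For a family $f=(f_j)$ write $\|f\|_*^2=h\sum_j\|f_j\|^2$, summing over those $j$ for which $[j\ell h,(j+1)\ell h]\subset[2\delta_n,1-2\delta_n]$.

**Lemma 3 (the change of time).** Suppose $\mathcal E<L'nh^{2\nu+1}$. Every estimator $\hat S$ yields an estimator $\hat g$ based on $(X_j)$, by a rule that does not involve $\theta$, $\Gamma$ or $b$, such that

$$E\big[\|\hat g-g\|_*^2\,1_{\Omega_n}\big]\le(1+o(1))\,m\,\mathcal R_n(\hat S,L')+o(1).$$

Here $P(\Omega_n)\to1$, and neither $\Omega_n$ nor the $o(1)$ terms depend on $\hat S$.

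**Proof.** Write $y=h(j\ell+r)$ with $0\le r<\ell$. Placing the $X_j$ one after another gives a process $N'(y)$ with intensity $n(1+G(y))$, where $G(y)=m^{-1/2}[g_j](r)$. Define $\zeta$, with zero initial conditions, by

$$\zeta^{(\nu)}(y)=m^{-1/2}h^{-\nu}(\beta*dZ_j)(r).$$

The factor $m^{-1/2}h^{-\nu}$ is constant. The increments of $\zeta^{(\nu-1)}$ over the blocks are independent, with negligible means and variances $O(h^2)$. Kolmogorov's inequality and Lemma 2(a) give

$$\max_{0\le i<\nu}\ \sup_{y\le2}\big(|\zeta^{(i)}|+|G^{(i)}|\big)=O_P(\sqrt h).\tag{8}$$

With probability tending to one, no $g_j$ is truncated.

Let $\phi(0)=0$ and $\phi'=e^{\zeta(\phi)}$, with $\zeta$ truncated at $\pm1/2$ in this equation. The $\phi(t)$ are stopping times and $\phi(1)<2$. The process $N=N'\circ\phi$ has intensity $n\lambda$, where $\lambda=\phi'\cdot(1+G\circ\phi)$. In the absence of truncation,

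$$\lambda^{(\nu)}=\Big\{e^{(\nu+1)\zeta}\big(G^{(\nu)}+(1+G)\zeta^{(\nu)}+\Xi\big)\Big\}\circ\phi .$$

Here $\Xi$ is a sum of products of lower derivatives, and it tends uniformly to zero in probability by (8). The law of large numbers and Lemma 2(a) give $\|\lambda^{(\nu)}\|^2\to\mathcal E/(nh^{2\nu+1})<L'$ in probability. Together with (8), this shows that $P(\lambda\in\Sigma_n(L'))\to1$.

To obtain an admissible model, let $\tau$ be the last time up to which the path of $\lambda$ has a continuation in $\Sigma_n(L')$. It exists by compactness, since $\lambda(0)=1$. It is a stopping time of the right-continuous filtration. After $\tau$, replace $\lambda$ by its continuation of least $L^2$ norm, and replace the arrivals by a conditionally Poisson process with $n$ times that intensity. The resulting model is admissible and agrees with the original one on $\{\lambda\in\Sigma_n(L')\}$.

Apply $\hat S$ to $N'\circ\phi$, and define $\hat G$ by $1+\hat G\circ\phi=N\hat S/(n\phi')$. Let $\hat g_j(r)=\sqrt m\,\hat G(h(j\ell+r))$, taken as zero where undefined. These functions depend only on $(X_j)$, and

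$$(\hat G-G)\circ\phi=\frac1{\phi'}\Big\{\frac Nn(\hat S-S)+\Big(\frac Nn-\Lambda\Big)S\Big\}.$$

We have $N/n-\Lambda=O_P(n^{-1/2})=o_P(m^{-1/2})$. By (8), $\sup|\phi'-1|=o_P(\delta_n)$, so $\phi(I_n)\supset[2\delta_n,1-2\delta_n]$ with probability tending to one. Changing variables in the integral completes the proof. ∎

**Theorem 2 (the minimax constant).** For every integer $\nu\ge1$ and every $L>0$,

$$\inf_{\hat S}\mathcal R_n(\hat S,L)=(1+o(1))\,\psi_n(L).$$

**Proof.** Theorem 1 gives the upper bound. For the lower bound, let $U=\{\omega:0<|q(i\omega)|<1\}$. Put $\sigma=\varphi\cdot(e^w-1)$, where $\varphi\in C_c^\infty(U)$ is even and $0\le\varphi\le1$. Take $\chi\in C_c^\infty(0,\ell)$ with $0\le\chi\le1$, $\chi=1$ on $[1,\ell-1]$, and derivatives bounded independently of $\ell$.

Consider the block with $b=0$ and $\theta=\chi\vartheta$, where $\vartheta$ is a stationary Gaussian process with spectral density $\sigma$, that is, with covariance $\langle\sigma e^{i\omega t}\rangle$. Define

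$$\hat k=\frac\sigma{1+\sigma},\qquad\bar g=k*dZ,\qquad\mathcal D=\frac1\ell E\int_0^\ell(\bar g-g)^2dt,$$

the last in the Gaussian version. As $\ell\to\infty$, the quantities $\mathcal E$ and $\mathcal D$ tend to their stationary values

$$\big\langle|s^\nu+\hat\beta|^2\sigma+|\hat\beta|^2\big\rangle\qquad\text{and}\qquad\big\langle\sigma/(1+\sigma)\big\rangle .$$

Let next $\hat\beta\to B$ in $L^2$. Finally let $\varphi\uparrow1_U$, with $\varphi$ eventually equal to one on each compact subset of $U$. By (4), the limits are $\mu$ and $\rho$.

In the Gaussian version we also have, in the Hilbert–Schmidt norm on $[0,\ell]$,

$$E\|\bar g-\Gamma(I+\Gamma)^{-1}dZ\|^2\le\|k(I+\Gamma)-\Gamma\|_{HS}^2=O(1),\qquad\ell\to\infty.$$

Indeed, the operator on the right vanishes on the whole line when $\chi\equiv1$, and both convolution kernels decrease rapidly.

Fix $0<\eta<1$. By these limits and Lemma 2(c), we can choose $\varphi,\beta,\ell$ so that

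$$\mathcal E<(1+\eta)\mu,\qquad|\mathcal D-\rho|\le\eta,\qquad\limsup E\big\|E(g\mid(X_j))-\bar g\big\|_*^2\le\eta^2.\tag{9}$$

Here we take $h=(1+\eta)h_n$, so that Lemma 3 applies with $L'=L$. By Lemma 2(a), $\|\bar g-g\|_*^2\to\mathcal D$ in $L^1$.

Let $D$ be the projection of $\hat g-\bar g$ onto the ball $\|f\|_*^2\le\rho+2$. This ball contains $g-\bar g$ with probability tending to one, and on that event the projection does not increase the error. Lemma 3 and uniform integrability give

$$E\|\bar g+D-g\|_*^2\le(1+\eta+o(1))\,\rho\,\frac{\mathcal R_n(\hat S,L)}{\psi_n(L)}+o(1).\tag{10}$$

On the other hand, expand the square and condition on $(X_j)$ in the cross term. By (9),

$$E\|\bar g+D-g\|_*^2\ge\rho+E\|D\|_*^2-C\eta-o(1),\tag{11}$$

where $C$ depends only on $\nu$. Both bounds are uniform in $\hat S$. Letting $n\to\infty$ and then $\eta\to0$ proves the assertion. ∎

## 3. The impossibility of adaptation to the radius

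By Theorem 2, changing the radius from $L$ to $(1+\Delta)L$ multiplies the minimax risk asymptotically by

$$(1+\Delta)^{\frac1{2\nu+1}}=1+\frac\Delta{2\nu+1}-\frac{\nu\Delta^2}{(2\nu+1)^2}+O(\Delta^3).\tag{12}$$

By (5), the linear part is achieved without changing the bandwidth. The quadratic term is the gain from knowing the new radius. We show that an estimator efficient for $L$ cannot recover any fixed fraction of this gain as $\Delta\to0$.

**Theorem 3 (the absence of sharp adaptation).** For every integer $\nu\ge1$ and every $\varepsilon>0$ there is $\Delta_0=\Delta_0(\nu,\varepsilon)>0$ with the following property. If $\hat S$ is efficient for $L$ and $|\Delta|\le\Delta_0$, then

$$\liminf_{n\to\infty}\frac{\mathcal R_n(\hat S,(1+\Delta)L)}{\psi_n(L)}\ge1+\frac\Delta{2\nu+1}-\varepsilon\Delta^2.\tag{13}$$

Consequently, there is $\Delta_\nu>0$ such that no estimator is efficient for both $L$ and $(1+\Delta)L$ when $0<|\Delta|\le\Delta_\nu$.

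**Proof.** We construct a second block whose observations have the same Gaussian law as those of Theorem 2, but whose value of $\mathcal E$ is different.

*Step 1: a perturbation.* We find a real even $v\in C_c^\infty(U)$ such that $V=\mathcal Cv$ satisfies

$$V(s)=(-1)^\nu s^{-2\nu-1}+O(s^{-2\nu-3}),\qquad J:=\big\langle(|q|^2-1)_+|V|^2\big\rangle\le\varepsilon\rho/\mu^2.\tag{14}$$

The open set $U$ is symmetric, and it is nonempty because $\rho>0$. Choose $\omega_0>0$ and $d>0$ with $\{|\omega^2-\omega_0^2|\le d\}\subset U$. Put

$$V_j(s)=\frac{(-1)^\nu s}{(s^2+\omega_0^2)^{\nu+1}}\Big(1-\frac{d^2}{(s^2+\omega_0^2)^2}\Big)^j .$$

Each $V_j$ has the required expansion. Where $|q(i\omega)|\ge1$, the last factor decreases to zero as $j\to\infty$. Hence $\langle(|q|^2-1)_+|V_j|^2\rangle\to0$ by dominated convergence.

The function $V_j$ is a real linear combination of derivatives in $\omega$ of $2s/(s^2+\omega^2)$ at $\omega_0$. Thus $V_j=\mathcal Cv_j$ for a real even distribution $v_j$ supported at $\pm\omega_0$. Take $j$ large and convolve $v_j$ with a narrow, smooth, even probability density. This averages small vertical shifts of $V_j$. It preserves the leading term and changes the integral arbitrarily little, which gives (14).

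Put $x=\mu\Delta$. Choose $\Delta_0\le1/2$ so small that $|x|\le1/2$ and $w+xv\ge0$ for $|\Delta|\le\Delta_0$. Let $c=e^{-xV}$. This function is bounded in the right half-plane, and $|c|^2=e^{-xv}$ on the axis.

The function $c-1$ is analytic at infinity and is $O(s^{-2\nu-1})$. Therefore $c-1=\hat\gamma$, where $\gamma$ is real, vanishes for $t<0$, and agrees for $t\ge0$ with an entire function that is $O(t^{2\nu})$ at zero. Also $\gamma^{(j)}\in L^2$ for $j\le2\nu$.

*Step 2: the second block.* Use $\sigma$ and $\chi$ from Theorem 2, with $\varphi=1$ on the support of $v$. Then $\sigma_x=1+\sigma-|c|^2$ is nonnegative, smooth and compactly supported. Let $\vartheta_x$ be a stationary Gaussian process with this spectral density, and let $W'$ be an independent two-sided Wiener process. Define

$$\theta=\chi\cdot\Big(\vartheta_x+\gamma*\big(\sqrt{1-\chi^2}\,dW'\big)\Big),\qquad b(t,r)=\chi(t)\gamma(t-r)\chi(r).$$

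Write $\operatorname{Op}(f)$ for the convolution operator with symbol $f$. Then

$$(I+b)(I+b)^*+\Gamma=I+\chi\operatorname{Op}\big(\sigma_x+2\operatorname{Re}\hat\gamma+|\hat\gamma|^2\big)\chi=I+\chi\operatorname{Op}(\sigma)\chi .$$

This does not depend on $x$, and $x=0$ gives the block of Theorem 2.

Let $P_x$ be the law of all the $X_j$. There are $O(1/h)$ independent blocks, so Lemma 2(b) bounds the squared Hellinger distance between $P_x$ and $P_0$ by $O(\log^{12}n/(nh^2))$. Since $h\asymp n^{-1/(2\nu+1)}$,

$$\|P_x-P_0\|_{TV}\to0.\tag{15}$$

*Step 3: the values of $\mathcal E$ and $\mathcal D$.* Denote them by $\mathcal E_x,\mathcal D_x$, keeping the same $\beta$ and $k$. The variables $g^{(\nu)}(t)+\beta*dZ(t)$ and $\bar g(t)-g(t)$ are linear in $\vartheta_x,W,W'$. The kernels $\beta,k,\gamma^{(j)}$ are square integrable and $c$ is bounded. Hence their variances are uniformly bounded, and tend to the stationary values when $t$ and $\ell-t$ tend to infinity. As $\ell\to\infty$,

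$$\mathcal E_x\to\big\langle|s^\nu+\hat\beta|^2\sigma_x+|(s^\nu+\hat\beta)c-s^\nu|^2\big\rangle,$$

$$\mathcal D_x\to\Big\langle\frac{\sigma_x}{(1+\sigma)^2}+\Big|1-\frac c{1+\sigma}\Big|^2\Big\rangle=\Big\langle\frac{\sigma+2\operatorname{Re}(1-c)}{1+\sigma}\Big\rangle .$$

Let $\hat\beta\to B$ and then $\varphi\uparrow1_U$. Expanding the squares and using (4), we obtain the respective limits

$$\mu+2\Big\langle\operatorname{Re}\Big[(-s)^\nu\frac qa(1-c)\Big]\Big\rangle,\qquad\rho+2\big\langle e^{-w}\operatorname{Re}(1-c)\big\rangle.\tag{16}$$

Suppose $f$ is bounded and analytic in the right half-plane, with $f=x/s+O(s^{-2})$ at infinity. Then $2\langle\operatorname{Re}f\rangle=x$, because $f-x/(s+1)$ belongs to $H^1$ and has zero integral. By (14), this applies to both

$$(-s)^\nu\frac{q(s)}{a(s)}(1-c(s))\qquad\text{and}\qquad q(s)q(-s)(1-c(s)).$$

The first limit in (16) is therefore $\mu+x$.

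For the second, write $e^{-w}=|q|^2-(|q|^2-1)_+$. Where $|q|\ge1$, the function $V$ is purely imaginary, so $0\le2\operatorname{Re}(1-c)\le x^2|V|^2$. The second limit thus lies between $\rho+x-Jx^2$ and $\rho+x$.

Consequently, for any $0<\eta<1$, we can choose $\varphi,\beta,\ell$ so that (9) holds for the first block and

$$\mathcal E_x<(1+\eta)(1+\Delta)\mu,\qquad\rho+x-Jx^2-\eta\le\mathcal D_x<\rho+2.\tag{17}$$

*Step 4: comparison of the risks.* Take $h=(1+\eta)h_n$, and form $\hat g$ and $D$ as in Theorem 2. They are the same functions of $(X_j)$ for both blocks. Since $\hat S$ is efficient for $L$, inequalities (10) and (11) give $\limsup E_0\|D\|_*^2\le C\eta$, with $C$ depending only on $\nu$. The variable $D$ is bounded, so (15) gives

$$\limsup E_x\|D\|_*^2\le C\eta .$$

By (17), Lemma 3 applies to the second block with $L'=(1+\Delta)L$. For this block, $\|\bar g-g\|_*^2\to\mathcal D_x<\rho+2$ in $L^1$. The projection argument used for (10), followed by the triangle inequality, gives

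$$(1+\eta)\rho\,\liminf\frac{\mathcal R_n(\hat S,L')}{\psi_n(L)}\ge\liminf E_x\|\bar g+D-g\|_*^2\ge\big(\sqrt{\mathcal D_x}-\sqrt{C\eta}\big)_+^2 .$$

Let $\eta\to0$. Since $x/\rho=\Delta/(2\nu+1)$ and $Jx^2/\rho\le\varepsilon\Delta^2$, we obtain (13).

For the last assertion, take $\varepsilon=\nu/(2(2\nu+1)^2)$ and compare (13) with (12). ∎

## 4. Numerical values

For $\nu=1,2$ the equations of Lemma 1 reduce to one scalar equation. Put $m_0=\langle w\rangle$. Since $\log a=m_0/s+O(s^{-3})$, we have $q=s+m_0$ for $\nu=1$ and $q=s^2+m_0s+m_0^2/2$ for $\nu=2$. In both cases $|q|^2=\omega^{2\nu}+p^{2\nu}$, where $p=m_0/\sqrt\nu$.

Let $pz$ be the positive frequency at which $|q|=1$. Integration by parts in $m_0=\langle w\rangle$, together with (4), gives

$$\int_0^z\frac{t^{2\nu}}{1+t^{2\nu}}\,dt=\frac\pi{2\sqrt\nu},\qquad\rho=\frac{2\nu}{\pi(2\nu+1)}\big(1+z^{-2\nu}\big)^{-\frac{2\nu+1}{2\nu}} .$$

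**Table 1.** The constants with feedback ($\rho$) and without it ($\rho^0$), rounded.

| $\nu$ | $z$ | $\rho$ | $\rho^0$ | Ratio of $\psi_n(L)$ to Pinsker's bound |
|---|---|---|---|---|
| 1 | 2.798 | 0.1772 | 0.1592 | 1.074 |
| 2 | 2.190 | 0.2415 | 0.2122 | 1.109 |

## 5. Conclusion

For the smooth controlled intensities considered here, estimator (1) keeps its Poisson rate of convergence, and suitable kernels bring it arbitrarily close to the minimax constant. Feedback changes that constant through the support condition in (2). It also prevents optimal tuning from the data: two control rules can produce asymptotically indistinguishable arrivals although their intensities have different Sobolev seminorms.

Theorem 3 concerns close radii. We have not determined whether efficiency is possible for two distant radii, or the best trade-off over a whole interval of radii. Non-integer smoothness, and rules under which the intensity jumps at each sale, are also outside our results.

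## References

[1] Daley D J and Vere-Jones D 2003 *An Introduction to the Theory of Point Processes* vol 1 (New York: Springer)

[2] Kitaeva A V, Kolupaev M V, Stepanova N V and Zhukovskiy O I, Convergence rate of mean-square error of kernel estimators of non-homogeneous Poisson process intensity function

[3] Kitaeva A V, Stepanova N V and Zhukovskaya A O 2019 Zero ending inventory dynamic pricing model under stochastic demand, fixed lifetime product, and fixed order quantity *IFAC-PapersOnLine* 52 pp 2482–7

[4] Pinsker M S 1980 Optimal filtering of square-integrable signals in Gaussian noise *Problems Inform. Transmission* 16 pp 120–33

[5] Kutoyants Yu A 1998 *Statistical Inference for Spatial Poisson Processes* (New York: Springer)

[6] Efromovich S Yu and Pinsker M S 1984 A learning algorithm for nonparametric filtering *Autom. Remote Control* 45 pp 1434–40

[7] Golubev G K 1987 Adaptive asymptotically minimax estimators of smooth signals *Probl. Peredachi Inf.* 23 no 1, in Russian

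[8] Efromovich S Yu 1985 Nonparametric estimation of a density of unknown smoothness *Theory Probab. Appl.* 30 pp 557–68

[9] Lepskii O V 1990 On a problem of adaptive estimation in Gaussian white noise *Theory Probab. Appl.* 35 pp 454–66

[10] Ramlau-Hansen H 1983 Smoothing counting process intensities by means of kernel functions *Ann. Stat.* 11 pp 453–66

[11] Zhang T and Kou S C 2010 Nonparametric inference of doubly stochastic Poisson process data via the kernel method *Ann. Appl. Stat.* 4 pp 1913–41

[12] Christensen K and Kolokolov A 2024 An unbounded intensity model for point processes, arXiv:2408.06519

[13] Bull A D 2015 Semimartingale detection and goodness-of-fit tests, arXiv:1506.00088

[14] Schalkwijk J P M and Kailath T 1966 A coding scheme for additive noise channels with feedback I *IEEE Trans. Inf. Theory* 12 pp 172–82

[15] Zhou K, Glover K, Bodenheimer B and Doyle J 1994 Mixed $H_2$ and $H_\infty$ performance objectives I *IEEE Trans. Autom. Control* 39 pp 1564–74

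[16] Yovits M C and Jackson J L 1955 Linear filter optimization with game theory considerations *IRE Nat. Conv. Rec.* part 4 pp 193–9

[17] Lindquist A and Picci G 2015 *Linear Stochastic Systems* (Berlin: Springer)

[18] Garnett J B 2007 *Bounded Analytic Functions* (New York: Springer)

[19] Brémaud P 1981 *Point Processes and Queues: Martingale Dynamics* (New York: Springer)
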